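\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One Generator for All Tasks: The Exact Price of Generative Distribution Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Distribution Prediction trains one conditional generator and reuses its synthetic samples for every prediction task. Direct regression is refitted for each task, and it converges faster when the task has a simple Bayes rule. We ask whether one generator can be equally adaptive. For H\"older conditional densities and squared-error prediction of smooth features of the response, it cannot. Generation error at most $\delta$ forces excess risk of order at least $n^{-1}\min\{\delta^{-1/\kappa},n^{1/(2\kappa+2)}\}$ on some task that a sample mean solves with risk $n^{-1}$, where $\kappa$ is explicit. When the smoothness indices exceed half the dimensions, we determine the entire trade-off, with no logarithmic gaps. A one-parameter family of spectral generators dominates every generator up to constants, simultaneously in generation error and in prediction risk across smoothness classes. One member is minimax for generation and for all Bayes rules of smoothness up to $s_*=d(\kappa+1/2)$, where $d$ is the predictor dimension. No generator is minimax at two different smoothness levels in $[s_*,\infty]$.
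\end{abstract}

\section{Introduction}

A conditional generator can be trained before anyone knows what it will be used to predict. Generative Distribution Prediction (GDP), proposed by Tian and Shen \cite{TS}, builds on this fact. It estimates the law of a response $Y$ given a predictor $X$, draws synthetic responses, and minimizes the user's loss over them. Their theory bounds the excess risk by the Wasserstein error of the generator plus a sampling error. They conclude that accurate distribution estimation yields good prediction under many losses at once.

Such a bound does not distinguish easy tasks from hard ones. Even when the law of $Y$ depends on $X$ in a complicated way, a particular feature $g(Y)$ may have a very smooth conditional mean, or a constant one. Adaptive regression of $g(Y)$ on $X$ exploits this automatically. We ask: \emph{can a single generator adapt to the difficulty of every task, and does making it more accurate help?}

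Minimax rates for conditional generation are by now well understood. Park, Moon and Kim \cite{PMK} obtain sharp Wasserstein rates. Tang and Yang \cite{TY} construct one estimator that is optimal, up to logarithms, for a scale of H\"older integral probability metrics. Efromovich \cite{Ef} adapts to the smoothness of the conditional density and to independence of $X$ and $Y$. In these results the rate is set by the whole distribution. Hong, Huang and Li \cite{HHL} compare generative and predictive decision making through regret bounds, with a lower bound for predictive rules that use nonnegative weights. Omniprediction \cite{GKRSW,GORSS} seeks one model with a common additive regret over many losses.

Two works are closer to our question. Matsuda \cite{Ma} considers a Gaussian sequence model with a \emph{fixed} number of responses. He shows that a blockwise version of the Efron--Morris estimator \cite{EM} adapts to every linear combination of them, at every smoothness level. A generator must serve infinitely many features, and we show that adaptation then stops at a finite smoothness. Bickel and Ritov \cite{BR} show that a minimax density estimator cannot have root-$n$ plug-in estimates for all bounded linear functionals, although it can for smaller classes. The obstruction found here comes from conditioning, and it persists for Donsker classes of any finite smoothness.

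We make three contributions.

\begin{enumerate}
\item \textbf{Fidelity forces prediction error.} We prove a lower bound for arbitrary generators in all dimensions. As the generation error decreases, the best possible worst-case risk on the easiest tasks increases polynomially, until it reaches a ceiling.

\item \textbf{The exact trade-off.} Under an additional smoothness condition, we construct generators that attain the lower bound in all criteria simultaneously. They use only the ranges of singular value decompositions learned on half of the data, and they refit on the other half.

\item \textbf{A threshold for adaptation.} Under the same condition, sharing a generator costs nothing in rate up to an explicit smoothness $s_*$. We also determine exactly which pairs of smoothness levels one generator can serve optimally.
\end{enumerate}

Section~\ref{sec:main} formulates the problem and states the results. Section~\ref{sec:construct} constructs the optimal generators, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. The appendix contains the proofs.

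\section{Prediction with a shared generator}
\label{sec:main}

\subsection{Tasks and error criteria}

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]^q$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. For $s>0$ and $l=\lceil s\rceil-1$, let $\|v\|_{\cC^s}$ be the largest of the sup-norms of the derivatives of $v$ of order at most $l$ and the $(s-l)$-H\"older constants of those of order $l$. Fix $r>0$, $B\ge2$ and an integer $\gamma\ge1$.

\begin{assumption}[Data distribution]
\label{A1}
The predictor has an unknown density with values in $[1/2,2]$. The conditional density $f(x,y)$ of $Y$ given $X=x$ belongs to
\[
\cF=\Big\{f:\ f\ge\tfrac12,\ \int f(x,y)\,dy=1\text{ for all }x,\ \|f\|_{\cC^r}\le B\Big\}.
\]
\end{assumption}

A \emph{task} is a loss $\ell_g(\theta,y)=(\theta-g(y))^2$ with feature $g$ in $\cG=\{g:\|g\|_{\cC^\gamma}\le1\}$. Its Bayes rule is
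\[
Tg(x)=\int g(y)f(x,y)\,dy .
\]
A \emph{generator} is any probability kernel $\hat P_{y|x}$ computed from the sample, possibly with randomization, without knowledge of $g$. Put $\hat Tg(x)=\int g\,d\hat P_{y|x}$.

With $m$ synthetic responses, GDP predicts their average feature value. Its expected excess risk at $x$ is $\E(\hat Tg(x)-Tg(x))^2$ plus a variance term in $[0,1/m]$. We study the first term. Our lower bounds therefore hold for every $m$, and our upper bounds hold for GDP with any $m\ge n$.

For $r\le s<\infty$, define the prediction risks
\[
\cR_s=\sup_{\|Tg\|_{\cC^s}\le B}\E\|\hat Tg-Tg\|^2,
\qquad
\cR_\infty=\sup_{Tg\text{ constant}}\E\|\hat Tg-Tg\|^2 .
\]
Each supremum runs over all distributions in Assumption~\ref{A1} and all $g\in\cG$ that satisfy the displayed condition. Integrating against the law of $X$ would change these risks by at most a factor of two. Note that $\cR_\infty\le\cR_s$, and that $\cR_r$ covers every task. The generation error is
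\[
\cW=\sup\,\E\int\sup_{g\in\cG}|\hat Tg(x)-Tg(x)|\,dx ,
\]
with the outer supremum over Assumption~\ref{A1}. For $\gamma=1$, the integrand is within a factor $\sqrt q$ of the Wasserstein-1 distance used in \cite{TS}.

\medskip
\noindent\textbf{The direct benchmark.} Let $\eps_s=n^{-s/(2s+d)}$ and $\eps_\infty=n^{-1/2}$. When $g$ is known at training time, the minimax risk at smoothness $s$ is of order $\eps_s^2$ \cite{St}. Penalized hold-out selection \cite{Ba} among piecewise polynomial fits attains these rates simultaneously over any bounded range of $s$ and at $s=\infty$. We call a sequence of generators \emph{optimal at $s$} if $\cR_s=O(\eps_s^2)$.

\subsection{Theory: the price of sharing}

Three quantities govern the results:
\begin{equation}
\label{exponents}
\kappa=\frac r{d\wedge q}+\frac\gamma q,\qquad
s_*=d\Big(\kappa+\frac12\Big),\qquad
p_*=n^{1/(2\kappa+2)} .
\end{equation}
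They satisfy $s_*>r$ and $p_*/n=p_*^{-2\kappa-1}=\eps_{s_*}^2$. Throughout, positive constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on the dimensions, the smoothness indices and $B$.

\begin{theorem}[Lower bound for every generator]
\label{thm:lower}
Let $s\in[r,\infty)$. There are constants $c>0$ and $c_0\in(0,1]$, with $c_0$ independent of $s$, for which the following holds. Every generator has $\cR_\infty\ge c/n$. If $\cR_\infty\le p/n$ for some $p\ge1$, then
\begin{align*}
\cR_s&\ge c\big(\eps_s^2+p^{-2(s\vee s_*)/d}\big),\\
\cW&\ge c\big(\eps_r+p^{-\kappa}\mathbf 1\{p<c_0p_*\}\big).
\end{align*}
\end{theorem}

The number $p$ acts as a budget of degrees of freedom, which the generator may spend even on a task with a constant Bayes rule. In particular, a generator that matches the rate of the sample mean on all such tasks has generation error bounded away from zero.

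The mechanism is as follows. Suppose that a generator reproduces the conditional means of $k$ features $\psi_1,\dots,\psi_k$. Suppose also that another feature satisfies $T\psi_0=\sum_jt_jT\psi_j$ with unknown coefficients. The task $g=\psi_0-\sum_jt_j\psi_j$ then has Bayes rule zero. A direct method receives the coefficients along with the task. The generator is linear in $g$ and is trained beforehand, so it must estimate all $k$ of them.

The matching upper bound requires one more condition.

\begin{assumption}[Smoothness relative to dimension]
\label{A2}
$r>(d\vee q)/2$ and $\gamma>q/2$.
\end{assumption}

For a scalar response this allows $\gamma=1$, that is, Lipschitz features and the Wasserstein-1 distance.

\begin{theorem}[Spectral generators]
\label{thm:upper}
Let Assumption~\ref{A2} hold, and fix $\bar s\in[s_*,\infty)$. For every $p\in[1,p_*]$, the generator $\hat P^{(p)}$ of Section~\ref{sec:construct} satisfies, for all $s\in[r,\bar s]$ simultaneously,
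\begin{align*}
\cR_\infty&\le Cp/n,\\
\cR_s&\le C\big(\eps_s^2+p^{-2(s\vee s_*)/d}+p/n\big),\\
\cW&\le C\big(\eps_r+p^{-\kappa}\mathbf 1\{p<p_*\}\big).
\end{align*}
\end{theorem}

Together, the two theorems describe all achievable combinations of rates.

\begin{corollary}[Complete class]
\label{cor:complete}
Under Assumption~\ref{A2}, for every generator $\hat P$ there is a $p\in[1,p_*]$ such that $\cW(\hat P^{(p)})\lesssim\cW(\hat P)$ and $\cR_s(\hat P^{(p)})\lesssim\cR_s(\hat P)$ for every $s\in[r,\bar s]\cup\{\infty\}$.
\end{corollary}

\begin{corollary}[Fidelity against prediction]
\label{cor:frontier}
Under Assumption~\ref{A2}, for $C\eps_r\le\delta\le1$,
\[
\inf\{\cR_\infty(\hat P):\ \cW(\hat P)\le\delta\}\asymp\frac1n\min\big\{\delta^{-1/\kappa},\,n^{1/(2\kappa+2)}\big\}.
\]
The lower bound holds without Assumption~\ref{A2}.
\end{corollary}

\begin{corollary}[Saturation of adaptation]
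\label{cor:saturation}
Under Assumption~\ref{A2}:
\begin{enumerate}
\item[(a)] The generator $\hat P^{(p_*)}$ attains the minimax generation error, which is of order $\eps_r$, and it is optimal at every $s\in[r,s_*]$.
\item[(b)] For $r\le s_1<s_2\le\infty$, some sequence of generators is optimal at both $s_1$ and $s_2$ if and only if
\begin{equation}
\label{pair}
s_2\le s_*+\frac{d\,(s_*-s_1)}{2s_1}.
\end{equation}
In particular, none is optimal at two different levels in $[s_*,\infty]$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Other losses.} The risk $\cR_\infty$ is not specific to squared error. Suppose that $\partial_\theta^2\ell$ lies between two positive constants, the Bayes rule is a constant $\theta_0$, and $g=\partial_\theta\ell(\theta_0,\cdot)\in\cG$. Then $Tg=0$. By the mean value theorem, the minimizer of $\int\ell(\theta,y)\,d\hat P_{y|x}$ has excess risk of order $(\hat Tg(x))^2$.

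\medskip
\noindent\textbf{Transfer learning.} The distributions in the proof of Theorem~\ref{thm:lower} are small perturbations of a fixed distribution, which the generator is allowed to know. Unlimited pretraining on that distribution does not remove the lower bound.

\section{Generation via spectral refitting}
\label{sec:construct}

The construction learns about $p$ functions of $x$ and regresses every feature on them. These functions must approximate each Bayes rule to the accuracy its own smoothness calls for. The fitted regressions must also form a probability distribution.

For $K\ge1$, take the coarsest uniform dyadic partition of $[0,1]^d$ with at least $K$ cubes. Let $S_K$ be the piecewise polynomials of degree at most $\lceil\bar s\vee\gamma\rceil$ on it, and let $\Pi_K$ be the orthogonal projection onto $S_K$. Let $Q_K$ be the analogous projection on $[0,1]^q$. Set
\[
N=n^{d/(2r+d)},\qquad L=n^{q/(2r+2\gamma)},\qquad \zeta=\frac rd-\frac12,\qquad J=\Big\lceil\frac{2\kappa+1}\zeta\Big\rceil .
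\]
Let $\cH$ be the Sobolev space $H^\gamma([0,1]^q)$. For operators acting on features, singular values $\sigma_1\ge\sigma_2\ge\cdots$ and Hilbert--Schmidt norms refer to maps from $\cH$ to $L^2$. If $p$ is smaller than a constant $p_0$ fixed in the proof, we replace it by $p_0$.

\medskip
\noindent\textbf{Step 1: Pilot estimation.} Split the sample into two halves. For $j=1,2$, let $Z_jg\in S_N$ be the least squares fit of $g(Y_i)$ on $X_i$ in half $j$. Let $\tilde T$ be the operator closest to $Z_1$ in Hilbert--Schmidt norm among those with a kernel $\tilde f\in\cF$. These operators form a compact convex set, so $\|\tilde T-T\|_\HS\le\|Z_1-T\|_\HS$.

\medskip
\noindent\textbf{Step 2: Learning a common subspace.} For $0\le i\le\lfloor\log_2p\rfloor$, put
\[
k_i=2^{-i}p,\qquad \tau_i=k_i^{-\kappa-1/2},\qquad K_i=N\wedge n\tau_i^2 .
\]
Let $U_i$ be the span of the leading $\lceil k_i\rceil$ left singular functions of $\Pi_{K_i}Z_1$. Let $\tilde U$ be the span of the leading $\lceil p\rceil$ left singular functions of $\Pi_N\tilde T$. Functions with singular value zero are omitted. Define $V=S_p+\tilde U+\sum_iU_i$. Fewer directions are kept at finer resolutions, so that
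\[
S_p\subset V\subset S_N,\qquad \dim V\le Cp .
\]

\noindent\textbf{Step 3: Controlling leverage.} Projection onto $V$ could create negative densities where the leverage is large. We set those regions aside and project on them separately. Start from $O_0=[0,1]^d$. Given $O_j$, let $\Gamma_j$ be the orthogonal projection onto $\{\mathbf 1_{O_j}v:v\in V\}$, and let $\omega_j(x)$ be the sum of squares of an orthonormal basis of this space. Let $O_{j+1}$ be the union of those cubes of $S_N$ in $O_j$ on which $\sup\omega_j>p^{1+\zeta}/|O_j|$, where $|\cdot|$ denotes volume. If $O_j$ is empty, so are its successors. Define
\[
A_0=\sum_{j=0}^{J-1}\mathbf 1_{O_j\setminus O_{j+1}}\Gamma_j,\qquad A=\Pi_p+A_0(I-\Pi_p).
\]

\noindent\textbf{Step 4: Refitting.} With $\iota=\mathbf 1\{p=p_*\}$, set
\begin{equation}
\label{estimator}
\hat T^0=AZ_2Q_L+\iota\,(I-A)\Pi_N\tilde T .
\end{equation}
This operator has a kernel $\hat f(x,y)$. Since $\hat T^01=1$, the kernel integrates to one in $y$. If $\hat f\ge0$ everywhere and the observable design condition \eqref{design} holds, let $\hat P^{(p)}$ have density $\hat f$. Otherwise let it be uniform.

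\medskip
The second term of \eqref{estimator} explains the ceiling in Corollary~\ref{cor:frontier}. It restores a part of the distribution whose Hilbert--Schmidt norm can be of order $p^{-\kappa}$. Yet it changes each individual task by only $O(p^{-\kappa-1/2})$. At $p=p_*$, this change is no larger than the refitting noise $\sqrt{p/n}$, and further fidelity costs nothing.

\section{Examples}
\label{sec:examples}

\subsection{Scalar predictor and response}

Take $d=q=\gamma=1$ and $r=2$. Then $\kappa=3$, $s_*=7/2$ and $p_*=n^{1/8}$. Table~\ref{tab} compares direct regression with three spectral generators. By Theorem~\ref{thm:lower}, no generator improves the order of one entry in the last three rows while retaining the other entries of that row.

\begin{table}[ht]
\centering
\caption{Wasserstein error and prediction risks for $d=q=\gamma=1$ and $r=2$.}
\label{tab}
\begin{tabular}{lccccc}
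\toprule
Method & $\cW$ & $\cR_2$ & $\cR_{7/2}$ & $\cR_{9/2}$ & $\cR_\infty$\\
\midrule
Direct regression & --- & $n^{-4/5}$ & $n^{-7/8}$ & $n^{-9/10}$ & $n^{-1}$\\
GDP, $p=n^{1/8}$ & $n^{-2/5}$ & $n^{-4/5}$ & $n^{-7/8}$ & $n^{-7/8}$ & $n^{-7/8}$\\
GDP, $p=n^{1/10}$ & $n^{-3/10}$ & $n^{-7/10}$ & $n^{-7/10}$ & $n^{-9/10}$ & $n^{-9/10}$\\
GDP, $p=1$ & $1$ & $1$ & $1$ & $1$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multivariate responses and diffusion generators}

Take $\gamma=1$ and $d=q$. The lower bound in Corollary~\ref{cor:frontier} shows that Wasserstein error $\delta$ multiplies the worst-case risk on tasks with a constant Bayes rule by at least a constant times
\[
\min\big\{\delta^{-d/(r+1)},\ n^{d/(2r+2+2d)}\big\}.
\]
The second exponent tends to $1/2$ as the dimension grows.

The diffusion theory of \cite{TS} uses densities on $\mathbb R^q$ that equal a Gaussian density times a positive H\"older function. Theorem~\ref{thm:lower} also holds there, provided the class admits all small H\"older perturbations of the Gaussian. In its proof, replace the base density $1$ by the Gaussian density, which is bounded below on the support of the perturbations. Each $Tg$ then shifts by a constant, and constants are orthogonal to the test functions $u_j$ used there. Consequently, any generator that attains the rate $n^{-r/(2r+d+q)}$ of \cite[Corollary 2]{TS} uniformly over such a class, up to logarithms, is polynomially worse than the sample mean on some task.

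\section{Discussion}
\label{sec:discussion}

The results support the premise of GDP over a wide range of tasks. Under Assumption~\ref{A2}, one generator matches separately tuned regressions up to smoothness $s_*$, which exceeds the smoothness of the density by more than $d/2$. Beyond that point, generation and prediction compete, and Corollary~\ref{cor:complete} lists all efficient compromises.

The lower bound is a worst case over pairs of a distribution and a task. It does not say that a few tasks fixed in advance must suffer. The upper bound uses the values of $r$ and $B$, and we do not claim that a diffusion model attains it. We have not determined the exact trade-off outside Assumption~\ref{A2}. In particular, for Lipschitz features with $q\ge2$ we prove only the lower bound. General convex losses with nonconstant Bayes rules also remain open.

\section*{Appendix}
\appendix

\section{Proofs}

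\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Construction.} Let $k$ be a power of $4^{dq}$. Fix nonzero $C^\infty$ functions $\phi$ and $\psi$ with integral zero, sup-norm at most one, and compact supports in $(0,1)^d$ and $(0,1)^q$. By translation and dilation, place
\begin{itemize}
\item copies $\phi_1,\dots,\phi_k$ of $\phi$ on the $k$ equal subcubes of $[0,1]^d$;
\item copies $\psi_1,\dots,\psi_k$ of $\psi$ on the $k$ equal subcubes of $[0,1/2]^q$;
\item one copy $\psi_0$ of $\psi$ on $[1/2,1]^q$.
\end{itemize}
With $a_1=\|\phi\|^2$ and $a_2=\|\psi_0\|^2$, we have $\|\phi_j\|^2=a_1/k$ and $\|\psi_j\|^2=a_2/k$ for $j\ge1$.

We need Hadamard matrices $H$ and $\Xi$ of order $k$ such that every entry of $H\Xi$ is $\pm\sqrt k$. In order four, take the Sylvester matrix and $\mathbf 1\mathbf 1^\top-2I$. In general, take their Kronecker powers. This is the usual construction of bent functions \cite{Ro}.

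Put $u_j=\sum_iH_{ij}\phi_i$. These functions are orthogonal, with $\|u_j\|^2=a_1$ and $|u_j|\le1$. For $t\in\mathbb R^k$, write $u[t]=\sum_{j=1}^kt_ju_j$ and $\psi[t]=\sum_{j=1}^kt_j\psi_j$. For a small constant $c_1$, define
\[
\lambda=c_1k^{-(s\vee s_*)/d},\qquad \alpha=\lambda k^{\gamma/q+1/2},\qquad \eta=\lambda\wedge\sqrt{k/n},\qquad \beta=\eta\sqrt k/\alpha .
\]
Then $\alpha\le c_1k^{-r/(d\wedge q)}$ and $\beta\le k^{-\gamma/q}$. Let $X$ be uniform, and for $t\in[-1,1]^k$ let
\[
f_t(x,y)=1+\alpha\sum_{j=1}^ku_j(x)\psi_j(y)+\frac\eta{\sqrt k}\,u[t](x)\,\psi_0(y).
\]
The function $f_t-1$ is a combination of the disjointly supported products $\phi_i\psi_j$, with coefficients at most $\alpha\vee\eta\sqrt k=\alpha$ in absolute value. Its $\cC^r$ norm is thus at most $C\alpha k^{r/(d\wedge q)}\le Cc_1$. Hence $f_t\in\cF$ for small $c_1$. The associated operator satisfies
\[
T_t\psi_j=\frac{\alpha a_2}ku_j\quad(j\ge1),\qquad T_t\psi_0=\frac{\eta a_2}{\sqrt k}u[t].
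\]
For a small constant $b>0$ and all $t\in[-1,1]^k$, the features
\[
g_t=b\,(\psi_0-\beta\psi[t]),\qquad h_t=b\,k^{-\gamma/q}\psi[t]
\]
belong to $\cG$. By the choice of $\beta$, we have $T_tg_t=0$.

\medskip
\noindent\textbf{An information inequality.} Define bounded statistics $M\in\mathbb R^{k\times k}$ and $z\in\mathbb R^k$ by
\[
M_{ij}=\frac{k\,\langle u_i,\hat T\psi_j\rangle}{\alpha a_1a_2},\qquad
z_i=\frac{k\,\langle u_i,\hat T\psi_0\rangle}{\alpha a_1a_2\beta}.
\]
Replacing $\hat T$ by $T_t$ would give $M=I$. Linearity of $\hat T$ and Bessel's inequality yield
\begin{equation}
\label{bessel}
\|\hat Tg_t-T_tg_t\|^2\ge b^2a_1a_2^2\,\frac{\eta^2}k\,|z-Mt|^2 .
\end{equation}

We adapt the proof of the van Trees inequality \cite{GL} to the estimating function $z-Mt$, in the spirit of Godambe \cite{Go}. Give $t$ the prior density $\prod_j\cos^2(\pi t_j/2)$, which vanishes on the boundary of the cube. Let $G$ be the gradient in $t$ of the logarithm of the joint density of $t$ and the sample. Under this joint law, integration by parts gives
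\[
\E\big[(z-Mt)^\top G\big]=\E\tr M .
\]
The prior has Fisher information $\pi^2$ in each coordinate, and $f_t\ge1/2$. Therefore
\[
\E|G|^2\le k\pi^2+2n\sum_{j=1}^k\|\partial_{t_j}f_t\|^2=k\pi^2+2a_1a_2n\eta^2\le(\pi^2+2)k .
\]
By the Cauchy--Schwarz inequality and \eqref{bessel}, there is a constant $c_2>0$ such that
\begin{equation}
\label{key}
\E\tr M\ge k/2\quad\Longrightarrow\quad\cR_\infty\ge c_2\,(\lambda^2\wedge k/n).
\end{equation}

\noindent\textbf{Accuracy forces a large trace.} First,
\[
1-\frac{\tr M}k=\frac1{\alpha a_1a_2}\int\sum_{j=1}^ku_j(x)\,\big[(T_t-\hat T)\psi_j\big](x)\,dx .
\]
For each fixed $x$, the feature $bk^{-\gamma/q}\sum_ju_j(x)\psi_j$ lies in $\cG$. Hence
\begin{equation}
\label{traceW}
|1-\E\tr M/k|\le C\,\cW/(\lambda\sqrt k).
\end{equation}

Second, let $\xi$ be a column of $\Xi$. The choice of $H$ and $\Xi$ gives $T_th_\xi=ba_2\lambda\sum_i\pm\phi_i$. This function has $\cC^s$ norm at most $C\lambda k^{s/d}\le B$ when $c_1$ is small. Since $\|u[\xi]\|^2=a_1k$,
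\[
|\xi^\top(I-M)\xi|=\frac{k\,|\langle u[\xi],(T_t-\hat T)\psi[\xi]\rangle|}{\alpha a_1a_2}\le\frac{Ck}\lambda\|(T_t-\hat T)h_\xi\| .
\]
The average of $\xi^\top(I-M)\xi$ over the $k$ columns is $\tr(I-M)$. Therefore
\begin{equation}
\label{traceR}
|1-\E\tr M/k|\le C\,\cR_s^{1/2}/\lambda .
\end{equation}

\noindent\textbf{Choice of $k$.} Suppose that $\cR_\infty\le p/n$. Take the smallest admissible $k$ with $c_2k>p$, so that $k\asymp p$. By \eqref{key}, either $\E\tr M<k/2$ or $\cR_\infty\ge c_2\lambda^2$. Use \eqref{traceR} in the first case and $\cR_s\ge\cR_\infty$ in the second. Both give
\[
\cR_s\gtrsim\lambda^2\asymp p^{-2(s\vee s_*)/d}.
\]
Now apply the same alternative with $s=r$, so that $\lambda\asymp p^{-\kappa-1/2}$. In the first case, \eqref{traceW} gives $\cW\gtrsim p^{-\kappa}$. In the second, $p/n\gtrsim p^{-2\kappa-1}$, which means $p\ge c_0p_*$.

\medskip
\noindent\textbf{The classical terms.} Take $k\asymp n^{d/(2s+d)}$, the feature $g=b\psi_0$, and the densities
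\[
1+ck^{-s/d}\sum_it_i\phi_i(x)\psi_0(y),\qquad t\in\{-1,1\}^k .
\]
For small $c$, they lie in $\cF$ and satisfy $\|Tg\|_{\cC^s}\le B$. Changing one sign gives a $\chi^2$ divergence of at most $1/n$ per observation. Assouad's lemma \cite[Theorem 2.12]{Ts} yields $\max_t\E\|\hat Tg-Tg\|_{L^1}\gtrsim\eps_s$. Thus $\cR_s\gtrsim\eps_s^2$, and the case $s=r$ gives $\cW\gtrsim\eps_r$. The two densities $1\pm cn^{-1/2}\psi_0(y)$ give $\cR_\infty\gtrsim1/n$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use the notation and lemmas of Appendix~\ref{sec:lemmas}. All criteria are bounded by four, so we may assume that $n$ is large. We may also assume that $p\ge p_0$, since raising $p$ to a constant changes the claimed bounds only by constant factors.

Condition throughout on predictors satisfying \eqref{design}. We show at the end that $\hat f\ge0$ with conditional probability at least $1-C/n$. The uniform fallback therefore adds at most $C/n$ to each criterion, and it suffices to bound the errors of $\hat T^0$. Write $\tau=p^{-\kappa-1/2}=p^{-s_*/d}$ and
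\begin{equation}
\label{decomp}
\begin{split}
\hat T^0-T={}&A(Z_2-\bar T_2)Q_L-A\bar T_2(I-Q_L)+A(\bar T_2-T)\\
&-(I-A)(T-\iota\Pi_N\tilde T).
\end{split}
\end{equation}

The operator $A$ depends only on the first half of the sample. By Lemmas~\ref{lem:ls}(c) and~\ref{lem:smoother}(a), the first term has expected squared Hilbert--Schmidt norm at most $Cp/n$. The second has squared Hilbert--Schmidt norm at most $CL^{-2(r+\gamma)/q}=C/n$. This follows from Lemma~\ref{lem:ls}(a) and from Lemma~\ref{lem:spectrum} applied to the empirical measure of the predictors. By Lemma~\ref{lem:ls}(b), the third term has Hilbert--Schmidt norm at most $C\eps_r$. Applied to $g$, it has norm at most $CN^{-s/d}\le C\eps_s$ if $\|Tg\|_{\cC^s}\le B$, and it vanishes if $Tg$ is constant. It remains to bound the last term.

\medskip
\noindent\textbf{Prediction risk.} Let $g\in\cG$. Since $\tilde U\subset V$, Lemmas~\ref{lem:spectrum} and~\ref{lem:smoother}(c) give $\|(I-A)\Pi_N\tilde Tg\|\le C\tau$. This part is present only when $p=p_*$, and then $\tau^2=p/n$. If $Tg$ is constant, then $(I-A)Tg=0$. This proves $\cR_\infty\le Cp/n$.

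Now suppose that $\|Tg\|_{\cC^s}\le B$. For each $i$, the inclusion $U_i\subset V$ gives
\begin{align*}
\operatorname{dist}(Tg,V)&\le\|Tg-\Pi_{K_i}Z_1g\|+C\sigma_{\lceil k_i\rceil}(\Pi_{K_i}Z_1)\\
&\le C\big(K_i^{-s/d}+\sigma_{\lceil k_i\rceil}(\bar T_1)+\|\Pi_{K_i}(Z_1-\bar T_1)\|_\HS\big).
\end{align*}
The second line uses \eqref{approx}, Lemma~\ref{lem:ls}(b) and Weyl's inequality. By Lemmas~\ref{lem:spectrum} and~\ref{lem:ls}(a), the singular value is at most $C\tau_i$. By Lemma~\ref{lem:ls}(c), the last norm has second moment at most $CK_i/n\le C\tau_i^2$. Thus
\[
\E\operatorname{dist}(Tg,V)^2\le C\min_i\big(K_i^{-2s/d}+\tau_i^2\big).
\]
Choose the smallest $i$ with $\tau_i\ge\eps_s$. It exists for large $n$, because the last $k_i$ is less than two. Then $\tau_i\le\tau\vee C\eps_s$. Also $K_i\ge n\eps_s^2$, so $K_i^{-s/d}\le\eps_s$. The two bounds in Lemma~\ref{lem:smoother}(c) now give
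\[
\E\|(I-A)Tg\|^2\le C\min\{p^{-2s/d},\ \tau^2+\eps_s^2\}\le C\big(\eps_s^2+p^{-2(s\vee s_*)/d}\big).
\]
This proves the bound on $\cR_s$.

\medskip
\noindent\textbf{Generation error.} By \eqref{hs} and the boundedness of $\cG$ in $\cH$, it suffices to bound $\E\|\hat T^0-T\|_\HS$. The first three terms of \eqref{decomp} contribute at most $C\eps_r$, because $p/n\le N/n=\eps_r^2$. By \eqref{approx}, \eqref{basis} and Lemma~\ref{lem:ls},
\[
\E\|T-\Pi_N\tilde T\|_\HS\le\|(I-\Pi_N)T\|_\HS+\E\|Z_1-T\|_\HS\le C\eps_r .
\]
This settles the case $p=p_*$. If $p<p_*$, we must also bound $(I-A)\Pi_N\tilde T$. Apply Lemma~\ref{lem:smoother}(c) to each $\Pi_N\tilde Te_l$, whose sup-norm is at most $C\|e_l\|$. Summing the squares and using Lemma~\ref{lem:spectrum} gives
\[
\|(I-A)\Pi_N\tilde T\|_\HS^2\le C\sum_{j>p}\sigma_j(\tilde T)^2+C\tau^2\le Cp^{-2\kappa}.
\]

\noindent\textbf{Positivity.} Let $\chi_y(\cdot)$ be the kernel of $Q_L$ at $y$. It is supported on one cube and bounded by $CL$. Hence $\|\chi_y\|_{L^1}\le C$ and $\|\chi_y\|^2\le CL$. With $v_y=\bar T_2\chi_y$,
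\begin{equation}
\label{kernel}
\hat f(\cdot,y)=Av_y+\iota(I-A)\Pi_N\tilde f(\cdot,y)+A(Z_2-\bar T_2)\chi_y .
\end{equation}
We have $\|T\chi_y\|_{\cC^r}\le C$, and
\[
\|v_y-T\chi_y\|_\infty\le CN^{-r/d},\qquad\|T\chi_y-f(\cdot,y)\|_\infty\le CL^{-r/q}.
\]
Since $p\le N$, both $v=v_y$ and $v=\Pi_N\tilde f(\cdot,y)$ satisfy $\|(I-\Pi_p)v\|_\infty\le Cp^{-r/d}$. Lemma~\ref{lem:smoother}(b) then gives $\|(I-A)v\|_\infty\le Cp^{-\zeta/2}$. The sum of the first two terms in \eqref{kernel} is therefore at least
\[
\tfrac12-C\big(N^{-r/d}+L^{-r/q}+p^{-\zeta/2}\big)\ge\tfrac14 ,
\]
once $n$ and $p_0$ are large.

Condition also on the first half of the sample. At $(x,y)$, the last term of \eqref{kernel} equals
\[
\sum_iw_i(x)\{\chi_y(Y_i)-T\chi_y(X_i)\},\qquad w_i=A\Lambda_2\mathbf e_i,
\]
where the sum runs over the second half. Since $A$ maps into $S_N$, inequality \eqref{inverse} gives $\|Av\|_\infty\le C\sqrt N\|v\|$. Lemma~\ref{lem:ls}(a) then yields $\sum_iw_i(x)^2\le CN/n$ and $|w_i(x)|\le CN/n$. The summands are thus independent, centered and bounded by $CNL/n$, with total variance at most $CNL/n$. By Bernstein's inequality, the sum exceeds any fixed positive constant in absolute value with probability at most $2e^{-cn/(NL)}$.

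The sum is a polynomial of bounded degree on each of at most $CNL$ products of cubes. Its supremum on each is at most $C$ times its maximum over a grid of bounded size. It is therefore bounded by $1/4$ everywhere, except with probability $CNLe^{-cn/(NL)}$. Under Assumption~\ref{A2}, the exponents defining $N$ and $L$ are both less than $1/2$, so this probability is at most $C/n$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:complete} and \ref{cor:frontier}]
Given $\hat P$, put $p'=1\vee n\cR_\infty(\hat P)$. Theorem~\ref{thm:lower} applies with $p'$, and it also gives $p'/n\asymp\cR_\infty(\hat P)\le\cR_s(\hat P)$. If $p'<c_0p_*$, take $p=p'$ and compare the two theorems term by term. Otherwise take $p=p_*$, and use
\[
p_*^{-2(s\vee s_*)/d}\le p_*/n\lesssim\cR_\infty(\hat P).
\]
This proves Corollary~\ref{cor:complete}.

If $\cW(\hat P)\le\delta$, Theorem~\ref{thm:lower} gives $p'\ge c_0p_*$ or $p'\gtrsim\delta^{-1/\kappa}$. This is the lower bound in Corollary~\ref{cor:frontier}. For the upper bound, let $C\ge1$ be the constant of Theorem~\ref{thm:upper}, assume $\delta\ge2C\eps_r$, and take $p=p_*\wedge(2C/\delta)^{1/\kappa}$.
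\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:saturation}]
Part (a) follows from the two theorems and the identities after \eqref{exponents}.

For (b), optimality at $s_2$ implies $\cR_\infty\le p/n$ with $p\asymp n^{d/(2s_2+d)}$. By Theorem~\ref{thm:lower}, optimality at $s_1$ then requires
\begin{equation}
\label{necessary}
\frac{s_1}{2s_1+d}\le\frac{s_1\vee s_*}{2s_2+d}.
\end{equation}
Since $s_1<s_2$, each of \eqref{pair} and \eqref{necessary} forces $s_1<s_*$ and $s_2<\infty$. In that range they are equivalent.

Conversely, assume \eqref{pair}. If $s_2\le s_*$, use (a). Otherwise apply Theorem~\ref{thm:upper} with $\bar s=s_2$ and $p=n^{d/(2s_2+d)}$. Then $p/n=p^{-2s_2/d}=\eps_{s_2}^2$, and \eqref{necessary} gives $p^{-2s_*/d}\le\eps_{s_1}^2$.
\end{proof}

\section{Auxiliary lemmas}
\label{sec:lemmas}

Assumptions~\ref{A1} and~\ref{A2} are in force. We use standard facts on piecewise polynomials \cite[Chapter 4]{BS}. A polynomial $v$ of bounded degree on a cube $\Delta$ satisfies
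\begin{equation}
\label{inverse}
\sup_\Delta v^2\le C|\Delta|^{-1}\int_\Delta v^2 .
\end{equation}
Hence $\Pi_K$ and $Q_K$ are uniformly bounded in sup-norm. Taylor's theorem and the Bramble--Hilbert lemma give, for $s\in[r,\bar s]$,
\begin{equation}
\label{approx}
\|v-\Pi_Kv\|_\infty\le CK^{-s/d}\|v\|_{\cC^s},\qquad\|g-Q_Kg\|\le CK^{-\gamma/q}\|g\|_\cH .
\end{equation}
The first bound also holds for $Q_K$, with $q$ in place of $d$.

Since $\gamma$ is an integer, $\cG$ is bounded in $\cH$. Let $(e_l)$ be an orthonormal basis of $\cH$. Since $\gamma>q/2$, the Sobolev embedding gives $\sum_le_l(y)^2\le C$. We use this together with differentiation under the integral:
\begin{equation}
\label{basis}
\sum_l\|e_l\|^2\le C,\qquad\|Tg\|_{\cC^r}\le B\|g\|_{L^1}\le B\|g\| .
\end{equation}
Finally, a kernel operator $F:\cH\to L^2(\nu)$ satisfies
\begin{equation}
\label{hs}
\|F\|_\HS^2=\int\sup_{\|g\|_\cH\le1}|Fg(x)|^2\,d\nu(x).
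\end{equation}

\begin{lemma}[Spectral decay]
\label{lem:spectrum}
Let $f\in\cF$, and let $\nu$ be any probability measure on $[0,1]^d$. For every integer $k\ge1$, the operator $T:\cH\to L^2(\nu)$ satisfies
\[
\|T(I-Q_k)\|_\HS\le Ck^{-(r+\gamma)/q},\qquad\sum_{j>k}\sigma_j^2\le Ck^{-2\kappa},\qquad\sigma_k\le Ck^{-\kappa-1/2}.
\]
\end{lemma}

\begin{proof}
We have $T(I-Q_k)g(x)=\langle(I-Q_k)f(x,\cdot),(I-Q_k)g\rangle$. The first claim follows from \eqref{approx} and \eqref{hs}.

Next, let $\rho$ be the result of applying $I-\Pi_k$ in $x$ and $I-Q_k$ in $y$ to $f$. These operations commute and are bounded in sup-norm, so $\|\rho\|_\infty\le C(k^{-r/d}\wedge k^{-r/q})$. The operator $F=(I-\Pi_k)T(I-Q_k)$ satisfies $Fg(x)=\langle\rho(x,\cdot),(I-Q_k)g\rangle$. Therefore $\|F\|_\HS\le Ck^{-\kappa}$. The difference $T-F=TQ_k+\Pi_kT(I-Q_k)$ has rank at most $C'k$, so $\sum_{j>C'k}\sigma_j^2\le Ck^{-2\kappa}$. Together with $\|T\|_\HS\le C$, this gives the second claim. The third follows from $(k/2)\sigma_k^2\le\sum_{j>k/2}\sigma_j^2$.
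\end{proof}

For either half of the sample, let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $\Lambda$ map a vector of responses to its least squares fit in $S_N$, and let $\mathbf e_i$ be the $i$th coordinate vector. Then $Zg=\Lambda(g(Y_i))_i$, and its conditional mean given the predictors is $\bar Tg=\Lambda(Tg(X_i))_i$. A subscript indicates the half when needed.

\begin{lemma}[Least squares]
\label{lem:ls}
With probability at least $1-C/n$, both halves satisfy
\begin{equation}
\label{design}
\tfrac12\|v\|\le\|v\|_n\le2\|v\|\qquad\text{for all }v\in S_N .
\end{equation}
Conditionally on such predictors, the following hold.
\begin{enumerate}
\item[(a)] $\|\Lambda z\|\le2\|z\|_n$, $\ \|\Lambda z\|_\infty\le C\max_i|z_i|$, and $\|\Lambda\mathbf e_i\|\le C\sqrt N/n$.
\item[(b)] $\|\bar Tg-Tg\|_\infty\le CN^{-s/d}\|Tg\|_{\cC^s}$ for $s\in[r,\bar s]$, and $\bar Tg=Tg$ if $Tg$ is constant. Also $\|\bar T-T\|_\HS\le C\eps_r$.
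\item[(c)] For a fixed finite-rank operator $F$ on $L^2$ and a bounded function $g$,
\[
\E\|F(Z-\bar T)g\|^2\le C\|F\|_\HS^2\|g\|^2/n .
\]
Hence $F(Z-\bar T)$ and $F(Z-\bar T)Q_L$ have expected squared Hilbert--Schmidt norm at most $C\|F\|_\HS^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each cube, take a Lebesgue-orthonormal polynomial basis. Its population Gram matrix has bounded size and eigenvalues in $[1/2,2]$. By \eqref{inverse}, each empirical entry averages variables that are bounded by $CN$ and have variance at most $CN$. Bernstein's inequality and a union bound give \eqref{design}, except with probability $CNe^{-cn/N}\le C/n$.

(a) The map $\Lambda$ is an empirical orthogonal projection, which gives the first bound. It acts separately on each cube $\Delta$, so
\[
\|\mathbf 1_\Delta\Lambda z\|\le2\|\mathbf 1_\Delta\|_n\max_i|z_i|\le4|\Delta|^{1/2}\max_i|z_i| .
\]
Now \eqref{inverse} gives the second bound. For $v=\Lambda\mathbf e_i$, the projection property gives $\|v\|_n^2\le C|v(X_i)|/n\le C\sqrt N\|v\|/n$. With \eqref{design}, this proves the third.

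(b) Since $\Lambda$ reproduces $S_N$, part (a) gives $\|\bar Tg-Tg\|_\infty\le C\|Tg-\Pi_NTg\|_\infty$. Apply \eqref{approx}. For the last claim, take $s=r$ and sum the squares over $g=e_l$, using \eqref{basis}.

(c) For $u\in L^2$, write $\langle u,\Lambda z\rangle=\sum_iw_iz_i$. Part (a) implies $\sum_iw_i^2\le C\|u\|^2/n$. The variables $g(Y_i)$ are conditionally independent, with variances at most $B\|g\|^2$. Therefore
\[
\E\langle u,(Z-\bar T)g\rangle^2\le C\|u\|^2\|g\|^2/n .
\]
Sum this over the images $u$ of an orthonormal basis of $L^2$ under $F^*$. For the final statement, sum also over $g=e_l$ or $g=Q_Le_l$.
\end{proof}

\begin{lemma}[The smoother]
\label{lem:smoother}
The operator $A$ of Step 3 has the following properties, for every bounded $v$.
\begin{enumerate}
\item[(a)] It maps into $S_N$ and fixes $S_p$. Its operator norm on $L^2$ is at most $C$, and $\|A\|_\HS^2\le Cp$.
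\item[(b)] $\|(I-A)v\|_\infty\le2p^{(1+\zeta)/2}\|(I-\Pi_p)v\|_\infty$.
\item[(c)] $\|(I-A)v\|\le C\min\big\{\|(I-\Pi_p)v\|,\ \operatorname{dist}(v,V)+p^{-\kappa-1/2}\|v\|_\infty\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $O_j$ is a union of cubes of $S_N$. The operator $A_0$ is thus a sum of $J$ contractions into $S_N$, each of rank at most $\dim V\le Cp$. This proves (a).

For $x\in O_j\setminus O_{j+1}$, the Cauchy--Schwarz inequality gives
\[
|\Gamma_jv(x)|\le\omega_j(x)^{1/2}\|\mathbf 1_{O_j}v\|\le p^{(1+\zeta)/2}\|v\|_\infty .
\]
The identity $I-A=(I-A_0)(I-\Pi_p)$ now proves (b) and the first bound in (c).

By \eqref{inverse}, every cube $\Delta\subset O_{j+1}$ has $\int_\Delta\omega_j\ge c|\Delta|p^{1+\zeta}/|O_j|$. Since $\int\omega_j\le Cp$, we obtain $|O_{j+1}|\le Cp^{-\zeta}|O_j|$. Hence $|O_J|\le Cp^{-2\kappa-1}$. For $w\in V$ we have $\Gamma_jw=\mathbf 1_{O_j}w$, so $A_0w=\mathbf 1_{O_J^c}w$. Write
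\[
I-A=\mathbf 1_{O_J}(I-\Pi_p)+(\mathbf 1_{O_J^c}-A_0)(I-\Pi_p).
\]
Applied to $v$, the first operator gives a function of norm at most $C|O_J|^{1/2}\|v\|_\infty$. The second is bounded on $L^2$, and it vanishes on $V$ because $S_p\subset V$. This proves the second bound in (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} A.~R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer, 1991.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 31:1033--1053, 2003.

\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{Ef} S.~Efromovich. Conditional density estimation in a regression setting. \emph{Ann. Statist.}, 35:2504--2535, 2007.

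\bibitem{EM} B.~Efron and C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59:335--347, 1972.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Go} V.~P. Godambe. An optimum property of regular maximum likelihood estimation. \emph{Ann. Math. Statist.}, 31:1208--1211, 1960.

\bibitem{GKRSW} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. arXiv:2109.05389, 2021.

\bibitem{GORSS} P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty, and M.~Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645, 2024.

\bibitem{HHL} L.~J. Hong, W.~Huang, and X.~Li. Contextual decision making: predictive or generative. arXiv:2610.32584, 2026.

\bibitem{Ma} T.~Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.

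\bibitem{PMK} S.~Park, K.-S. Moon, and H.~Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

\bibitem{Ro} O.~S. Rothaus. On ``bent'' functions. \emph{J. Combin. Theory Ser. A}, 20:300--305, 1976.

\bibitem{St} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{TY} R.~Tang and Y.~Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

\bibitem{TS} X.~Tian and X.~Shen. Generative distribution prediction: a unified approach to multimodal learning. arXiv:2502.07090, 2025.

\bibitem{Ts} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
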